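# The Optimal Client Sampling Rule under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated systems save communication by favoring clients with large gradients. Without privacy, the best sampling probability is proportional to the gradient norm. Under local differential privacy, the act of uploading is itself a disclosure, and we determine what the rule becomes. For every dimension $d\ge2$, privacy level $\epsilon$ and distribution of gradient norms, we find the exact minimum variance over all unbiased, fully interactive protocols, provided the uploading fraction is below an explicit threshold. The optimal probability is unique: it is a positive constant plus a strictly convex function of the norm. A one-round protocol attains it without norm reports or inverse-probability weights. For all larger budgets, including full participation, we determine the minimum variance up to universal constants when $\epsilon\le d$. Finally, splitting $\epsilon$ between a noisy norm and a noisy gradient never attains the exact optimum, and for $\epsilon\le\ln2$ it cannot beat uniform sampling.

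**Keywords:** local differential privacy, importance sampling, federated learning

## 1 Introduction

Each round of distributed Stochastic Gradient Descent estimates the average of $n$ client gradients. If only $b$ clients may upload, Importance Sampling (IS) lowers the variance by choosing large gradients more often. Chen, Horváth and Richtárik [2] give the optimal non-private rule. As long as no probability exceeds one, it is proportional to the norm $r$, and its variance is
$$\frac{(\mathbb E r)^2}{b}-\frac{\mathbb E r^2}{n}.$$

Private versions of IS mostly rely on a trusted curator who keeps the sample hidden [3, 4]. Other work samples clients according to their privacy budgets rather than their data [5]. Mulay's LOCKS algorithm [1] brings norm-based IS to Local Differential Privacy (LDP). Clients report noisy norms, the server samples in proportion to them, and the chosen clients report noisy gradients. The analysis in [1] covers uniform sampling. It observes that small probabilities in the denominator inflate the variance, and leaves the benefit of non-uniform sampling unexplained.

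With full participation and worst-case norms, much more is known. The error is of order $d/(n\min\{\epsilon,\epsilon^2\})$ for $\epsilon\le d$ [6, 7, 8]. Asi, Feldman and Talwar [9] prove that PrivUnit [7] is exactly optimal for unit vectors among unbiased non-interactive protocols. Park, Yoon and Lee [10] find the exact minimax error for bounded scalars when $\epsilon\le0.712$. Bhowmick et al. [7] handle varying norms by privatizing length and direction separately. These results do not give the optimum for a prescribed distribution of norms, or under an upload budget.

In this work, we ask which sampling rule is optimal when one LDP guarantee must cover both the selection and the upload. We prove three results.

- **The exact rule (Theorem 1).** Privacy replaces $\mathbb E r$ in the formula above by an explicit Orlicz-type norm $\Lambda_1$. The formula of [2] is the limit $\epsilon\to\infty$, and the optimum of [9] is our lower bound at $r\equiv1$, $b=n$.
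- **Every budget (Theorem 2).** For all $b\le n$ and $\epsilon\le d$, the optimal error is of order $\Lambda_1^2/b+\Lambda_2/n$, where $\Lambda_2$ is the private counterpart of $\mathbb E r^2$.
- **Separate norm reports (Theorem 3).** The pure-privacy form of the design in [1] never meets the bound of Theorem 1. For $\epsilon\le\ln2$ it gains nothing over uniform sampling, whatever randomizers and weights it uses.

## 2 Motivation

Suppose that one client in ten has a gradient of norm one and the others have gradient zero. Non-private IS spends all its uploads on the active tenth. An LDP protocol cannot do this, since an upload would reveal that the client is active. Inactive clients must sometimes upload noise.

It seems natural to pay for the selection with part of the privacy budget. However, a good gradient randomizer already has a low density outside a spherical cap and an $e^\epsilon$ times larger density inside it. A client with a small gradient can shrink its cap and convert the freed probability into silence. Its density still takes the same two values, so one budget protects both decisions. We show that this is the best possible use of the budget, even if clients may also exchange arbitrarily many messages about their norms.

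## 3 Preliminaries

### 3.1 Differential Privacy

Client $i$ holds a vector $x_i$ in the unit ball of $\mathbb R^d$, where $d\ge2$. The transcript $Z$ contains everything the server sees, including its own coins and who stays silent. We use pure privacy, whereas [1] uses Gaussian noise with Rényi accounting. Throughout, $\kappa=e^\epsilon-1$.

**Definition 1 (LDP protocol).** A protocol is $\epsilon$-LDP if, with respect to a measure $m$ that does not depend on the inputs, $Z$ has density
$$\prod_{i=1}^nW_i(z,x_i),\qquad 1\le W_i\le e^\epsilon .$$

This is the density form of full interactivity. The factor $W_i$ is the product of the conditional densities of client $i$'s messages, divided by its infimum over $x_i$. The privacy losses of individual messages need not sum to $\epsilon$ (see [13]).

**Definition 2 (Upload).** The event $A_i$ that client $i$ uploads is a set of transcripts outside of which $W_i(z,x)$ depends on $x$ only through $\|x\|$.

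Thus selection is based on norms, as in [1, 2]. Messages about the norm cost no uploads. Any response that depends on the direction counts as an upload, including direction-dependent silence.

### 3.2 Federated Optimization

The $x_i$ are clipped gradients with average $\bar x$. The server computes an unbiased estimate $\hat x(Z)$ of $\bar x$. For an $L$-smooth objective $F$,
$$\mathbb E F(w-\eta\hat x)\le F(w)-\eta\langle\nabla F(w),\bar x\rangle+\tfrac{L\eta^2}{2}\big(\|\bar x\|^2+\mathbb E\|\hat x-\bar x\|^2\big).$$
The protocol enters this bound only through its variance, which is the quantity we minimize.

#### 3.2.1 Assumptions

**Assumption 1 (Norm profile).** The norms $\|x_i\|$ are independent with law $\nu$ on $[0,1]$. The directions are arbitrary, and may depend on each other and on the norms.

**Assumption 2 (Unbiasedness).** $\mathbb E[\hat x\mid x_1,\dots,x_n]=\bar x$ for all inputs in the unit ball.

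**Assumption 3 (Budget).** Under Assumption 1, the expected number of uploading clients is at most $b=\beta n$, where $0<\beta\le1$.

An $\epsilon$-LDP protocol satisfying Assumptions 2 and 3 is *admissible*. Its error $\mathrm{Err}$ is the supremum of $\mathbb E\|\hat x-\bar x\|^2$ over the input laws in Assumption 1. Let $\mathrm{Err}^*$ be the infimum over admissible protocols. Protocols may depend on $\nu$; Corollary 2 treats unknown $\nu$.

Under the *reference prior*, the directions are independent and uniform. Expectations below refer to this prior unless stated otherwise, and $r\sim\nu$. The *sampling rule* $p(r)$ of a protocol is the probability that a uniformly chosen client uploads when its norm is set to $r$.

### 3.3 Spherical Caps

Let $\sigma$ be the uniform law on the unit sphere, and let $T$ be the first coordinate of a draw from $\sigma$. Define $s_q\in[-1,1]$ by $\Pr[T\ge s_q]=q$. The cap of mass $q$ around $u$ is $C(u,q)=\{v:\langle u,v\rangle\ge s_q\}$. For $k=1,2$, set
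$$I_k(q)=\int_0^q(s_t)_+^k\,dt,\qquad \bar\lambda_k=I_k(1/2).$$
Then $I_k(q)$ is the maximum of $\int\langle u,v\rangle_+^kf(v)\,d\sigma(v)$ over all $0\le f\le1$ with $\int f\,d\sigma=q$. It is concave on $[0,1]$, strictly concave and increasing on $[0,1/2]$, and constant afterwards. Its inverse
$$Q_k:[0,\bar\lambda_k]\to[0,1/2]$$
is increasing and strictly convex, with $Q_k(0)=0$.

For $q\le1/2$, symmetry and direct integration give
$$\int_{C(u,q)}v\,d\sigma(v)=I_1(q)\,u,\qquad I_1(q)=\bar\lambda_1(1-s_q^2)^{(d-1)/2}.\tag{1}$$
Concavity gives $I_1(q)\ge2q\bar\lambda_1$, and therefore
$$\Pr[T\ge s]\le\tfrac12(1-s^2)^{(d-1)/2}\qquad(0\le s\le1).\tag{2}$$

**Definition 3 (Private moments).** For $k=1,2$,
$$\Lambda_k=\Lambda_k(\nu,\kappa)=\min_{0<\lambda\le\bar\lambda_k}\frac{1+\kappa\,\mathbb E\,Q_k(\lambda r^k)}{\kappa\lambda}.\tag{3}$$

This has the form of Amemiya's formula for an Orlicz norm. The minimum exists because the ratio is continuous and diverges at $0$. The minimizer is unique because $1+\kappa\mathbb EQ_k(\lambda r^k)-\kappa\lambda\Lambda_k$ is nonnegative and is either strictly convex or strictly decreasing in $\lambda$. We write $\lambda^*$ for the minimizer when $k=1$.

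Note that $\Lambda_k\ge1/(\kappa\bar\lambda_k)$ and that $\Lambda_k$ is strictly decreasing in $\kappa$. Since $Q_k(t)/t\downarrow1$ as $t\downarrow0$, we have $\Lambda_k\to\mathbb Er^k$ as $\kappa\to\infty$.

## 4 Preliminary Work

A *randomizer* is an unbiased one-client $\epsilon$-LDP protocol whose output $Y$ is zero outside its upload event $A$. Suppose every client runs the same randomizer and the server averages. If $\mathbb E[\|Y\|^2\mid x]$ depends only on $\|x\|$, then
$$\mathrm{Err}=\big(\mathbb E\|Y\|^2-\mathbb Er^2\big)/n.\tag{4}$$

Our first lemma reduces every protocol to a randomizer. The rotation step is from [9], and the vanishing of cross terms is familiar from Fisher information bounds for interactive protocols [11]. We use a projection that also preserves the upload events.

**Lemma 1.** *For every admissible protocol with finite error, there is a randomizer with the same sampling rule and $\mathbb E\|Y\|^2\le n\,\mathrm{Err}+\mathbb Er^2$.*

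**Proof:** Let $P$ be the law of $Z$ under the reference prior, and let $S=n\hat x$. By unbiasedness,
$$\mathbb E\|S\|^2=\mathbb E\Big\|S-\sum_ix_i\Big\|^2+n\mathbb Er^2\le n^2\mathrm{Err}+n\mathbb Er^2.$$
Put $\ell_i(z,x)=W_i(z,x)/\mathbb E_{x'}W_i(z,x')$. Then $\ell_i(\cdot,x)P$ is the law of $Z$ when client $i$ holds $x$ and the others follow the prior. For $i\ne j$, the measure $\ell_i(\cdot,x)\ell_j(\cdot,x')P$ is likewise the law of $Z$ when two inputs are fixed, so it has mass one.

In $L^2(P;\mathbb R^d)$, define
$$v_{i,r}(z)=\int u\,\ell_i(z,ru)\,d\sigma(u),\qquad r\in[0,1].$$
These functions have three properties.

- By Definition 2, $v_{i,r}$ vanishes outside $A_i$.
- For $i\neq j$, Fubini's theorem gives $\mathbb E\langle v_{i,r},v_{j,r'}\rangle=\iint\langle u,u'\rangle\,d\sigma\, d\sigma=0$.
- Unbiasedness gives $\mathbb E[S\,\ell_i(Z,x)]=x$, so $\mathbb E\langle S,v_{i,r}\rangle=r$.

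Let $Y_i$ be the orthogonal projection of $S$ onto the closed span of $\{v_{i,r}:r\in[0,1]\}$. Then $Y_i$ vanishes outside $A_i$, $\mathbb E\langle Y_i,v_{i,r}\rangle=r$, and $\sum_i\mathbb E\|Y_i\|^2\le\mathbb E\|S\|^2$.

On input $x$, the randomizer draws a uniform index $J$, a Haar orthogonal matrix $O$, and $Z\sim\ell_J(\cdot,Ox)P$. Its transcript is $(J,O,Z)$, its density factor is $W_J(Z,Ox)$, and its upload event is $\{Z\in A_J\}$. It outputs $Y=O^\top Y_J(Z)$.

The map $x\mapsto\mathbb E[Y\mid x]$ commutes with orthogonal matrices. Hence $\mathbb E[Y\mid ru]$ is a multiple of $u$, and the multiple is $\frac1n\sum_i\mathbb E\langle Y_i,v_{i,r}\rangle=r$. The sampling rule is unchanged. Under the prior, $Z\sim P$ independently of $J$, so $\mathbb E\|Y\|^2\le\mathbb E\|S\|^2/n$. ∎

**Lemma 2.** *Let $k\in\{1,2\}$, and let $Y$ be a randomizer with $\mathbb E\|Y\|^k<\infty$. There is a single $\lambda\in(0,\bar\lambda_k]$ such that, for every $r\in[0,1]$ and a uniform direction,*
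$$\mathbb E\big[\|Y\|^k\mid r\big]\ge\frac{1+\kappa Q_k(\lambda r^k)}{\kappa\lambda}.\tag{5}$$
*In particular, $\mathbb E\|Y\|^k\ge\Lambda_k$. The same holds with any $\kappa'>0$ in place of $\kappa$ if the density factor can be written as $w(z,\|x\|)+\kappa'f(z,x)$, with $w\ge1$ and $0\le f\le1$.*

**Proof:** Every randomizer has such a representation with $w=1$ and $\kappa'=\kappa$. We therefore prove the last statement, writing $\kappa$ for $\kappa'$. Define
$$q(z,r)=\int f(z,ru)\,d\sigma(u),\qquad M=\int\|Y\|^k\,dm,\qquad \bar q(r)=\frac1M\int\|Y\|^kq(z,r)\,dm.$$
Unbiasedness gives $M>0$, and $w\ge1$ gives $M<\infty$. Then
$$\begin{aligned}
r^k&\overset{(a)}{=}\Big(\iint\langle Y,u\rangle\,\kappa f(z,ru)\,d\sigma\,dm\Big)^k
\overset{(b)}{\le}\kappa\iint\langle Y,u\rangle_+^k\,f(z,ru)\,d\sigma\,dm\\
&\overset{(c)}{\le}\kappa\int\|Y\|^kI_k(q(z,r))\,dm
\overset{(d)}{\le}\kappa M\,I_k(\bar q(r)).
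\end{aligned}$$
Here (a) is unbiasedness, where the term $w$ drops out because $\int u\,d\sigma=0$. Step (b) is Jensen's inequality for the measure $\kappa f\,d\sigma\,dm$, whose mass is at most one. Step (c) is the extremal property of $I_k$, and (d) is its concavity.

Set $\lambda=1/(\kappa M)$. Taking $r=1$ gives $\lambda\le\bar\lambda_k$, and for every $r$ we get $\bar q(r)\ge Q_k(\lambda r^k)$. Finally, $w\ge1$ gives $\mathbb E[\|Y\|^k\mid r]\ge M(1+\kappa\bar q(r))$, which proves (5). ∎

The last lemma is needed only for large budgets. For $0<q\le1/2$, let $a(q)=I_1(q)/q$ be the mean of $T$ on a cap of mass $q$. This is a decreasing function of $q$.

**Lemma 3.** *For $k\in\{1,2\}$, $0<q\le1/2$ and $0\le t\le1$, we have $I_k(t)\le8\,a(q)^k\,(t+2q^2)$.*

**Proof:** The function $G(y)=s_{e^{-y}/2}$ is increasing and concave on $[0,\infty)$, with $G(0)=0$. For $d\ge3$, this holds because $T$ has a log-concave density and hence a log-concave tail. For $d=2$, it follows by differentiating $G(y)=\cos(\pi e^{-y}/2)$.

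Write $q=e^{-y}/2$, so that $2q^2=e^{-2y}/2$. Let $\zeta$ be a standard exponential variable and put $H(s)=G(y+s)$. A change of variables gives $a:=a(q)=\mathbb EH(\zeta)$ and
$$\frac{I_k(2q^2)}{2q^2}=\mathbb E\,G(2y+\zeta)^k\le2^k\,\mathbb EH(\zeta)^k.$$

We next prove a case of Berwald's inequality. The concave function $H(s)-as$ is nonnegative up to some $s_0$ and nonpositive afterwards, and it has mean zero at $s=\zeta$. The function $\Psi(s)=H(s)+as$ is increasing. Therefore
$$\mathbb EH(\zeta)^2-2a^2=\mathbb E\big[(H(\zeta)-a\zeta)(\Psi(\zeta)-\Psi(s_0))\big]\le0 .$$
Thus $I_k(2q^2)\le8a^k\cdot2q^2$ for both values of $k$. The claim follows by monotonicity when $t\le2q^2$, and by concavity when $t\ge2q^2$. ∎

## 5 Main Theorems

We begin with the exact rule. Define
$$p^*(r)=\frac bn\cdot\frac{1+\kappa Q_1(\lambda^*r)}{1+\kappa\,\mathbb EQ_1(\lambda^*r)},\qquad
\beta_0=\frac{1+\kappa\,\mathbb EQ_1(\lambda^*r)}{1+e^\epsilon Q_1(\lambda^*)}\ \ge\ \frac{2}{2+e^\epsilon}.$$
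The condition $b\le\beta_0n$ plays the role of the non-private requirement that no sampling probability exceed one.

**Theorem 1.** *For every $d\ge2$, $\epsilon>0$, $\nu$, $n$ and $b$, every admissible protocol satisfies*
$$\mathrm{Err}\ge\frac{\Lambda_1^2}{b}-\frac{\mathbb Er^2}{n}.\tag{6}$$
*If $b\le\beta_0n$, then Algorithm 1 is admissible and attains equality. Every protocol that attains equality has sampling rule $p(r)=p^*(r)$ for $\nu$-almost every $r$.*

**Proof:** For the lower bound, we may assume that the error is finite. Take $Y$ from Lemma 1. Then
$$n\,\mathrm{Err}+\mathbb Er^2\ge\mathbb E\|Y\|^2\overset{(a)}{\ge}\frac{(\mathbb E\|Y\|)^2}{\Pr[A]}\overset{(b)}{\ge}\frac{\Lambda_1^2}{\beta}.\tag{7}$$
Here (a) is Cauchy–Schwarz, since $Y=0$ outside $A$. Step (b) uses Lemma 2 and $\Pr[A]\le\beta$.

We now analyze Algorithm 1. Let $c=p^*(0)$. A client with input $ru$ sets $q=Q_1(\lambda^*r)$ and uploads a unit vector $V$ according to the sub-probability measure
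$$c\,\big(1+\kappa\,\mathbf 1_{C(u,q)}\big)\,d\sigma .$$
This measure has mass $p^*(r)$, so the expected number of uploads is $b$. With the remaining probability the client is silent, and we put $V=0$.

For privacy, the density of an upload is either $c$ or $ce^\epsilon$. The probability of silence lies between $1-p^*(1)$ and $1-c$, and
$$e^\epsilon\big(1-p^*(1)\big)-(1-c)=\kappa\big[1-c\,(1+e^\epsilon Q_1(\lambda^*))\big]=\kappa\,(1-\beta/\beta_0)\ge0 .$$
This also shows that $c<1$ and $p^*(1)<1$. Hence the algorithm is well defined and $\epsilon$-LDP.

By (1), $\mathbb E[V\mid ru]=c\kappa I_1(q)u=c\kappa\lambda^*ru$. Thus $Y=V/(c\kappa\lambda^*)$ is unbiased. Since $c\kappa\lambda^*=\beta/\Lambda_1$, we have $\mathbb E\|Y\|^2=\Lambda_1^2/\beta$, and (4) gives equality in (6).

Finally, suppose that a protocol attains equality. Equality throughout (7) forces $\mathbb E\|Y\|=\Lambda_1$ and $\|Y\|=(\Lambda_1/\beta)\mathbf 1_A$ almost surely. So (5) reads
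$$\frac{\Lambda_1}{\beta}\,p(r)\ge\frac{1+\kappa Q_1(\lambda r)}{\kappa\lambda}.$$
The left side has mean $\Lambda_1$, and the right side has mean at least $\Lambda_1$. Hence $\lambda=\lambda^*$ and the two sides agree $\nu$-almost everywhere, which gives $p=p^*$. ∎

The optimal rule satisfies $p^*(1)/p^*(0)\le(1+e^\epsilon)/2$, although privacy alone would allow a ratio of $e^\epsilon$.

We next remove the restriction on $b$. The construction now uses uploads of several lengths. The symbols $O(\cdot)$ and $\asymp$ hide only universal constants.

**Theorem 2.** *For every $d\ge2$, $\epsilon>0$, $\nu$ and $0<b\le n$,*
$$\max\Big\{\frac{\Lambda_1^2}{b},\frac{\Lambda_2}{n}\Big\}\le\mathrm{Err}^*+\frac{\mathbb Er^2}{n}\le O\Big(\frac{\Lambda_1^2}{b}+\frac{\Lambda_2}{n}\Big).$$
*A one-round protocol achieves the upper bound. If $\epsilon\le d$, then $\mathrm{Err}^*\asymp\Lambda_1^2/b+\Lambda_2/n$.*

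**Proof:** The lower bound follows from (7) and Lemma 2 with $k=2$.

For the upper bound, it suffices to build a randomizer for which the law of $\|Y\|$ depends only on $\|x\|$ and
$$\mathbb E\|Y\|^k=O(\Lambda_1^k+\Lambda_k)\qquad\text{for both }k=1,2.\tag{8}$$
Indeed, the client can then apply non-private IS as post-processing. It uploads $Y/\pi$ with probability $\pi=\min\{1,\beta\|Y\|/\mathbb E\|Y\|\}$ and is silent otherwise. This is unbiased, meets the budget, and has second moment at most $\mathbb E\|Y\|^2+(\mathbb E\|Y\|)^2/\beta$. The upper bound then follows from (4).

If $\kappa<2$, we use the hemisphere mechanism of [6]. On input $ru$, draw a unit vector $V$ with density proportional to $1+\frac\kappa2(1+r\,\mathrm{sign}\langle u,v\rangle)$. Output $RV$, where $R=(1+\kappa/2)/(\kappa\bar\lambda_1)$. This is private and unbiased, and $R\le2\Lambda_1$. From now on, let $\kappa\ge2$.

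*Step 1: a cap and a length for each norm.* Let $\bar\nu(r)=\nu([r,1])$. With the convention $1/0=\infty$, define
$$q(r)=\min\Big\{\frac12,\frac1{\kappa\bar\nu(r)}\Big\},\qquad\rho(r)=\frac{r}{a(q(r))}.$$
Both functions are nondecreasing. We claim that
$$\rho(1)^k\le8\kappa\Lambda_k,\qquad\mathbb E\rho(r)^k\le24\Lambda_k.\tag{9}$$
For the first bound, Lemma 3 with $t=q=1/2$ gives $\rho(1)^k\le a(1/2)^{-k}\le8/\bar\lambda_k\le8\kappa\Lambda_k$.

For the second, let $\lambda_k^*$ be the minimizer in (3) and put $\lambda=1/(\kappa\Lambda_k)\le\lambda_k^*$. By convexity,
$$\mathbb EQ_k(\lambda r^k)\le\frac{\lambda}{\lambda_k^*}\,\mathbb EQ_k(\lambda_k^*r^k)\le\lambda\Lambda_k=\frac1\kappa .$$
Also $\Pr[\bar\nu(r)\le v]\le v$ for all $v\in[0,1]$, so
$$\mathbb Eq(r)^2\le\int_0^1\min\{1/4,(\kappa v)^{-2}\}\,dv\le\frac1\kappa .$$
Lemma 3 with $t=Q_k(\lambda r^k)$ and $q=q(r)$ gives $\lambda\rho(r)^k\le8\big(Q_k(\lambda r^k)+2q(r)^2\big)$. Taking expectations proves (9).

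*Step 2: a background measure.* Let $t_j=2^j\Lambda_1$. Let $j(r)$ be the least $j\ge0$ with $t_j\ge\rho(r)$, and put $N=j(1)$. For $0\le j\le N$, set
$$m_j=\Pr[j(r)\ge j]+2/\kappa .$$
Since $j(\cdot)$ is nondecreasing,
$$m_{j(r)}\ge\bar\nu(r)+\frac2\kappa\ge\frac1{\kappa q(r)}.\tag{10}$$
We have $t_{j(r)}^k\le\Lambda_1^k+2^k\rho(r)^k$. Summing geometric series and using (9),
$$\sum_jm_jt_j^k\le2\,\mathbb E\,t_{j(r)}^k+\frac4\kappa t_N^k=O(\Lambda_1^k+\Lambda_k).\tag{11}$$
As $t_j\ge\Lambda_1$, the case $k=1$ shows that $D:=1+\sum_jm_j=O(1)$.

*Step 3: the randomizer.* Let $\sigma_j$ be uniform on the sphere of radius $t_j$. For $x=ru$, let $\tau_x$ be uniform on the scaled cap $t_{j(r)}C(u,q(r))$. Define
$$M_x=\sum_{j=0}^Nm_j\sigma_j+\frac{\rho(r)}{t_{j(r)}}\,\tau_x .$$
This measure has mass at most $D$ and first moment $\rho(r)a(q(r))u=x$. By (10), its density with respect to $\sum_jm_j\sigma_j$ lies in $[1,1+\kappa]$.

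Draw $y$ from the sub-probability measure $M_x/(2D)$ and output $Y=2Dy$. Otherwise stay silent. Silence has probability in $[1/2,1]$ and $e^\epsilon\ge3$, so this is an unbiased $\epsilon$-LDP randomizer. Its moments are
$$\mathbb E\|Y\|^k=(2D)^{k-1}\Big(\sum_jm_jt_j^k+\mathbb E\big[\rho(r)\,t_{j(r)}^{k-1}\big]\Big).$$
Since $\rho(r)\le t_{j(r)}$, (11) gives (8).

*Step 4: the case $\epsilon\le d$.* Let $\theta=1-e^{-2}$. By (2) and $\kappa\le e^d$,
$$I_2(q)\le\theta q+e^{-2}\Pr[T\ge\sqrt\theta]\le\theta q+\tfrac12e^{-d-1}\le\theta\,(q+1/\kappa).$$
Substituting $q=Q_2(\lambda_2^*r^2)$ and averaging gives $\mathbb Er^2\le\theta\Lambda_2$. The lower bound then implies $\mathrm{Err}^*\ge e^{-2}(\mathrm{Err}^*+\mathbb Er^2/n)$, which proves the last claim. ∎

We turn to the two-stage design of [1]. A *split protocol* has fixed budgets $\epsilon_1,\epsilon_2>0$ with $\epsilon_1+\epsilon_2=\epsilon$. Its first stage is any $\epsilon_1$-LDP protocol on the norms, and its transcript $Z_1$ determines who uploads. Given $Z_1$, those clients run any $\epsilon_2$-LDP protocol on their vectors with fresh coins, producing $Z_2$. Clients and server may rescale in any way, as long as the final estimate is unbiased.

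For comparison, let
$$\mathcal V(\epsilon)=\Lambda_1(\delta_1,\kappa)^2=\min_{0<q\le1/2}\Big(\frac{1+\kappa q}{\kappa I_1(q)}\Big)^2,$$
where $\delta_1$ is the point mass at $1$. This is the second moment of optimally tuned PrivUnit. The standard baseline samples uniformly, rounds $ru$ to $\pm u$ without bias, and applies PrivUnit. Its error is $\mathcal V(\epsilon)/b-\mathbb Er^2/n$.

**Theorem 3.** *The following hold for every $d\ge2$, $\nu$, $n$ and $b$.*

1. *Every admissible split protocol has*
$$\mathrm{Err}\ge\frac{\Lambda_1(\nu,e^\epsilon-e^{\epsilon_1})^2}{b}-\frac{\mathbb Er^2}{n},$$
*which is strictly larger than the bound (6).*

2. *Suppose $e^\epsilon\le1+e^{\epsilon_1}$, which always holds when $\epsilon\le\ln2$. For every admissible split protocol, there is an admissible protocol with no larger error that selects clients uniformly and independently of their data.*

3. *Every admissible protocol whose sampling rule is constant on $[0,1]$ has*
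$$\mathrm{Err}\ge\frac{\mathcal V(\epsilon)}{(2\cosh\epsilon-1)\,b}-\frac{\mathbb Er^2}{n}.$$

**Proof:** In each part, we may assume finite error and take the randomizer of Lemma 1.

*Part 1.* The factors of a split protocol are $W_i=W_i'W_i''$. Here $W_i'\in[1,e^{\epsilon_1}]$ depends only on $Z_1$ and the norm, and $W_i''\in[1,e^{\epsilon_2}]$. Write $W_i=W_i'+W_i'(W_i''-1)$. The second term lies in $[0,e^\epsilon-e^{\epsilon_1}]$, and the randomizer inherits this representation. Apply Lemma 2 with $\kappa'=e^\epsilon-e^{\epsilon_1}<\kappa$ in (7).

*Part 2.* The idea is to move the information carried by the selection into the upload. Divide the randomizer's transcript into $\omega=(J,Z_1)$ and $\xi=(O,Z_2)$, and put $\gamma=e^{\epsilon_1}$.

On an input of norm $r$, let $g(\omega,r)\le\gamma$ be the density of $\omega$ relative to its law under the prior. Then $\int g(\omega,r)\,d\nu(r)=1$. Given $\omega$, the posterior of the input has norm law $g(\omega,\cdot)\nu$ and a uniform direction.

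Let $K_\omega$ be the law of $\xi$ given $\omega$ under the prior. Under $K_\omega$, the matrix $O$ is Haar and independent of $Z_2$, so $Y$ has mean zero. Let $h(\xi,x)$ be the density of $\xi$ given $(\omega,x)$ relative to $K_\omega$. It equals $W_J''(Z,Ox)$ divided by its posterior mean. Hence $h\in[\alpha,\alpha e^{\epsilon_2}]$ for some $\alpha=\alpha(\omega,\xi)\in[e^{-\epsilon_2},1]$.

The new randomizer draws $\omega$ from its prior law, ignoring $x$. If $\omega$ does not select $J$, it is silent. Otherwise it draws $\xi$ with density
$$h'(\xi,x)=1+g(\omega,\|x\|)\,\big(h(\xi,x)-1\big)$$
relative to $K_\omega$, and outputs the same function $Y(\omega,\xi)$.

The function $h'$ integrates to one and lies between $1-\gamma(1-\alpha)$ and $1+\gamma(\alpha e^{\epsilon_2}-1)$. Both positivity and privacy therefore follow from
$$1\le1+\gamma(\alpha e^{\epsilon_2}-1)\le e^\epsilon\big(1-\gamma(1-\alpha)\big).$$
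The second inequality is affine in $\alpha$, so we check the endpoints. At $\alpha=1$ it reduces to $\gamma\ge1$. At $\alpha=e^{-\epsilon_2}$ it reduces to $(\gamma-1)(\gamma+1-e^\epsilon)\ge0$, which is our hypothesis.

Since $\int Y\,dK_\omega=0$, we have $\int Yh'\,dK_\omega=g\int Yh\,dK_\omega$. Averaging over the prior law of $\omega$ recovers the original mean $x$.

Averaging $h'$ over the prior of $x$ gives $1+1-1=1$, because multiplication by $g$ turns the prior into the posterior. So under the prior, $(\omega,\xi)$ has its original law on the upload event. The second moment and the upload probability are unchanged. By the Haar rotation, $\mathbb E[\|Y\|^2\mid x]$ depends only on $\|x\|$, and (4) finishes this part.

*Part 3.* Let $p\le\beta$ be the constant sampling probability. Let $B\in[e^{-\epsilon},e^\epsilon]$ be the likelihood ratio of the transcript under a uniform unit input to that under the prior. Then $\mathbb E[B\mathbf 1_A]=\Pr[A]=p$. Since $(B-e^{-\epsilon})(e^\epsilon-B)\ge0$, we get $\mathbb E[B^2\mathbf 1_A]\le(2\cosh\epsilon-1)p$. Lemma 2 at $r=1$ and Cauchy–Schwarz give
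$$\mathcal V(\epsilon)\le\big(\mathbb E[B\|Y\|]\big)^2\le(2\cosh\epsilon-1)\,\beta\,\mathbb E\|Y\|^2 .$$
Lemma 1 now gives the claim. ∎

Theorems 1 and 3 separate the two designs at first order in $\epsilon$. Let $\epsilon\le\ln2$ and $b\le n/2$, so that $b\le\beta_0n$. By Parts 2 and 3, a split protocol lowers the baseline term $\mathcal V(\epsilon)/b$ by a factor of at most
$$2\cosh\epsilon-1=1+O(\epsilon^2).$$
Now let $q$ attain $\mathcal V(\epsilon)$. Then $I_1(q)\ge\bar\lambda_1/(1+\kappa/2)$, so $q\to1/2$ as $\epsilon\to0$. Taking $\lambda=I_1(q)$ in (3) and using $Q_1(\lambda r)\le rq$, the factor for Algorithm 1 is
$$\frac{\mathcal V(\epsilon)}{\Lambda_1^2}\ge\Big(\frac{1+\kappa q}{1+\kappa q\,\mathbb Er}\Big)^2=1+(1-\mathbb Er)\,\epsilon+o(\epsilon).$$

The example of Section 2 has a particularly simple answer.

**Corollary 1.** *Let $\nu=(1-\mu)\delta_0+\mu\delta_1$ with $0<\mu\le1$, and let $\epsilon_\mu=\ln(1+\mu(e^\epsilon-1))$. If $b\le\beta_0n$, and in particular if $b\le2\mu n/3$, then*
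$$\mathrm{Err}^*=\frac{\mu^2\,\mathcal V(\epsilon_\mu)}{b}-\frac\mu n .$$
*For all $b\le n$ and $1\le\epsilon\le d$,*
$$\mathrm{Err}^*\asymp\frac{d}{\ln(e+\mu e^\epsilon)}\Big(\frac{(\mu+e^{-\epsilon})^2}{b}+\frac{\mu+e^{-\epsilon}}{n}\Big).$$

**Proof:** Substituting $q=Q_k(\lambda)$ in (3) gives
$$\Lambda_k=\min_{0<q\le1/2}\frac{1+\kappa\mu q}{\kappa I_k(q)}=\mu\,\Lambda_k(\delta_1,\mu\kappa).$$
At the minimizer for $k=1$, we have $\beta_0=(1+\kappa\mu q)/(1+\kappa q+q)\ge2\mu/3$. Theorem 1 gives the first formula.

For the second, let $q_0=\min\{1/2,1/(\mu\kappa)\}$. Since $I_k(q)$ increases and $I_k(q)/q$ decreases, $1\le\kappa I_k(q_0)\Lambda_k\le2$. Apply Theorem 2 and the standard cap estimate $I_k(q)\asymp q\,(\ln(1/q)/d)^{k/2}$, valid for $e^{-d}\le q\le1/2$. ∎

If the active clients were publicly known, sampling among them and running PrivUnit would give error $\mu^2\mathcal V(\epsilon)/b-\mu/n$. Hiding who is active therefore replaces $\epsilon$ by exactly $\epsilon_\mu$. This is the expression that appears in privacy amplification by subsampling [14], but here it measures a loss of accuracy.

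Finally, the server need not know the norm profile.

**Corollary 2.** *Fix $d$ and $\epsilon$, and let $n\to\infty$ with $b\le n/(2+e^\epsilon)$. There is a protocol, independent of $\nu$, that is admissible for every $\nu$ and has error $(1+o(1))\,\mathrm{Err}^*$ uniformly in $\nu$.*

**Proof:** Choose $n_0=\lceil n^{1/3}\rceil$ pilot clients at random. Each rounds its norm to a uniform grid of $\lceil\ln n\rceil$ points and reports it by $\epsilon$-randomized response. Debiasing and projecting onto the simplex gives a law $\hat\nu$ whose expected Wasserstein distance from $\nu$ tends to zero uniformly in $\nu$. Put
$$\Delta=\kappa\sup_\lambda\big|\mathbb E_{\hat\nu}Q_1(\lambda r)-\mathbb E_\nu Q_1(\lambda r)\big|\le\kappa/2 .$$
Since $Q_1$ is uniformly continuous, $\eta_n:=\sup_\nu\mathbb E\Delta\to0$.

Run Algorithm 1 on the other clients, with profile $\hat\nu$ and budget $b/(1+\eta_n)$. This is allowed once $n_0\le n/2$. Replacing $\hat\nu$ by $\nu$ changes $1+\kappa\mathbb EQ_1(\lambda r)$ by a factor of at most $1+\Delta$ in either direction. Hence the expected number of uploads is at most $b$.

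The average of the remaining inputs is unbiased for $\bar x$ and lies within $2n_0/n$ of it. The output is therefore unbiased, and the variance calculation in Theorem 1 gives
$$\mathrm{Err}\le(1+\eta_n)\,\mathbb E\big[(1+\Delta)^3\big]\frac{\Lambda_1^2}{b}-\frac{\mathbb Er^2}{n}+\frac{4n_0^2}{n^2}.$$
The error in Theorem 1 is nonnegative at budget $\beta_0n\ge2b$, so $\mathbb Er^2/n\le\Lambda_1^2/(2b)$. Thus $\mathrm{Err}^*\ge\Lambda_1^2/(2b)\ge1/(2\kappa^2\bar\lambda_1^2n)$, and the excess over $\mathrm{Err}^*$ is $o(\mathrm{Err}^*)$. ∎

## 6 Algorithms

The server broadcasts two numbers. Each client then sends a uniform vector, sends a vector from its cap, or stays silent. The two-level density is that of PrivUnit [7] and of the staircase mechanisms of [12]. What changes is that the cap mass follows the norm while the lower density stays fixed.

**Algorithm 1: Optimal locally private client sampling**

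*Input:* $n$ clients, privacy level $\epsilon$, norm profile $\nu$, and budget $b\le\beta_0n$.

1. The server finds $\lambda^*$ from the one-dimensional problem (3).
2. It broadcasts $\lambda^*$ and $c=b\big/\big(n(1+\kappa\mathbb EQ_1(\lambda^*r))\big)$.
3. Client $i$ writes $x_i=r_iu_i$, with $u_i$ arbitrary if $r_i=0$, and sets $q_i=Q_1(\lambda^*r_i)$.
4. Client $i$ takes one of three actions:
   - with probability $c$, it uploads $V_i$ uniform on the sphere;
   - with probability $c\kappa q_i$, it uploads $V_i$ uniform on $C(u_i,q_i)$;
   - otherwise, it stays silent.
5. The server returns $\hat x=\frac1{nc\kappa\lambda^*}\sum_iV_i$, summing over the uploads.

A client does not reveal which of the first two actions it took. All uploads receive the same weight, so the client-dependent denominators that cause difficulty in [1] do not arise. A wrong profile affects the variance and the number of uploads, but not privacy or unbiasedness.

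## 7 Numerical Evaluation

We evaluate Corollary 1 for $\mu=0.1$ as $d\to\infty$. These are rounded values of the formulas, not training runs. In this limit, $\sqrt d\,T$ is standard normal and $\mathcal V(\epsilon)/d\to t(\kappa)^{-2}$, where $t=t(\kappa)$ solves
$$t=\kappa\big(\varphi(t)-t(1-\Phi(t))\big).$$
Here $\varphi$ and $\Phi$ are the normal density and distribution function. The gain is the factor by which Algorithm 1 reduces the variance of uniform sampling with PrivUnit.

| $\epsilon$ | $t(\kappa)$ | $t(\mu\kappa)$ | Gain | $\beta_0$ |
|---|---|---|---|---|
| 1 | 0.40 | 0.063 | 2.5 | 0.47 |
| 2 | 0.79 | 0.197 | 6.3 | 0.31 |
| 4 | 1.52 | 0.73 | 23 | 0.16 |
| 8 | 2.74 | 2.07 | 57 | 0.12 |

Public knowledge of the active clients would give a gain of 100.

## 8 Conclusions

Norm-based client sampling remains useful under local privacy. Its optimal form is a floor plus a convex function of the norm, obtained by randomizing the selection and the gradient together. A separate noisy norm report cannot attain this optimum, and at high privacy it does no better than uniform sampling. Several questions remain.

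- For $b>\beta_0n$, Theorem 2 leaves the exact constant open.
- Our bounds assume unbiasedness and pure privacy. The optimal rule under the Rényi accounting of [1] remains open.
- We count uploads in a single aggregation round. Counting bits, or sharing one privacy budget across rounds, leads to different problems.
- We do not know whether $\ln2$ in Theorem 3 can be increased.

## References

[1] A. K. Mulay. LOCKS: User differentially private and federated optimal client sampling. arXiv:2212.13071, 2022.

[2] W. Chen, S. Horváth, P. Richtárik. Optimal client sampling for federated learning. *TMLR*, 2022.

[3] J. Wei, E. Bao, X. Xiao, Y. Yang. DPIS: An enhanced mechanism for differentially private SGD with importance sampling. *CCS*, 2022.

[4] D. Fay, S. Mair, J. Sjölund. Personalized privacy amplification via importance sampling. *TMLR*; arXiv:2307.10187.

[5] R. Xu, Y.-J. A. Zhang, J. Huang. Tackling privacy heterogeneity in differentially private federated learning. arXiv:2602.22633, 2026.

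[6] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[7] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.

[8] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[9] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

[10] H.-Y. Park, S.-M. Yoon, S.-H. Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.

[11] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. *IEEE JSAIT*, 2020.

[12] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 2016.

[13] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

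[14] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.
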